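\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cost}{\mathsf{N}}
\newcommand{\bP}{\overline{\Phi}}

\begin{document}
\title{The Minimax Cost of Computing VaR and CVaR using Adaptive Importance Sampling and a Moving Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) at a level $\alpha$ close to $1$ are often computed by translating the mean of the Gaussian risk factors. Suppose that the loss is a black box, and that all we know is that at each confidence level up to $\alpha$ some translation has relative second moment at most $K$. If these translations were given, about $K/\varepsilon^2$ evaluations of the loss would yield relative accuracy $\varepsilon$. We show that when they are not given, the minimax number of evaluations is
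$$\exp\Big[\Big(\sqrt{\log(K/\varepsilon^2)}+\sqrt{\tfrac12\log K}\Big)^2\Big],$$
that is $K^{3/2+\sqrt2}$ at fixed accuracy, up to lower order factors. The upper bound comes from an explicit procedure whose running time is polynomial in the dimension and in $\log\frac1{1-\alpha}$. It raises the confidence level step by step and explores the tail with a companion diffusion whose noise is partially reflected. The lower bound applies to every procedure, in the regime where translation is logarithmically efficient. Estimators with only a moment of order $r\in(1,2]$ are also covered, and the exact exponent is then $(1+r^{-1/2})^2$.
\end{abstract}

\section{Introduction}

The VaR at level $\alpha$ of a loss $\varphi(X)$ is its $\alpha$-quantile, and the CVaR is the mean loss beyond that quantile. Both depend on an event of probability $p=1-\alpha$, so plain Monte Carlo needs about $1/(p\varepsilon^2)$ evaluations of $\varphi$ for a relative accuracy $\varepsilon$. For a large portfolio each evaluation is expensive. When $X$ is Gaussian, the usual remedy is importance sampling (IS) by a translation $\theta$ of the mean. If the resulting estimator has relative second moment $K$, the budget drops to about $K/\varepsilon^2$. The difficulty is that a good $\theta$ depends on $\varphi$ and on the unknown quantile.

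Procedures that learn $\theta$ were developed in \cite{Ar,LP,JL} for expectations and in \cite{EL} for quantiles. Bardou, Frikha and Pag\`es \cite{BFP} couple the search for $\theta$ with a Robbins--Monro recursion for VaR and CVaR, and state a central limit theorem with the best variance that translations allow. They also observe that the search is itself a rare event problem and may freeze. Their remedy, shared with the cross-entropy method \cite{RK}, is to raise the confidence level gradually. A limit theorem at fixed $\varphi$ and $\alpha$ does not say how long this learning phase lasts, nor whether it has missed part of the tail.

Later results rely on further information. In \cite{He}, the map from a threshold to a good parameter is given. The black-box sampler of \cite{DM} is logarithmically efficient for asymptotically homogeneous losses. The sharp asymptotics of \cite{Li} concern smooth events with a unique most likely point, computed from gradients. The analysis of the cross-entropy method in \cite{BSS} lets the dimension grow while the probability stays bounded away from $0$. On the negative side, a part of the event that is almost never sampled can ruin an IS estimator \cite{GW}, and the observed terms may fail to reveal it \cite{BG}.

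This leaves open the question behind the moving confidence level. \emph{If a good translation exists at every level, and nothing else is known about the loss, what does it cost to compute VaR and CVaR?} We answer it with matching upper and lower bounds (Theorems \ref{upper} and \ref{lower}, Corollary \ref{exact}). At fixed accuracy the cost is
$$K^{3/2+\sqrt2}=K^{2.914\ldots}$$
up to lower order factors. No continuity, convexity or monotonicity of $\varphi$ is assumed, and the rarity of the event enters the upper bound only through a power of $\log(1/p)$. On the other hand, no adaptive procedure can be guaranteed to reach the budget $K/\varepsilon^2$ that the asymptotic variance suggests.

The main work is the upper bound. The visible part of the tail does not identify the good translation. It only confines it to a set of candidates, and a hidden part of the tail may sit near any of them. Searching from a single translation leads to the exponent $4$. We instead simulate a \emph{companion} diffusion that ends in the visible part, and draw scenarios from a second diffusion with the same drift and negatively correlated noise. When a scenario moves away from the visible part, the companion is pushed the opposite way, and the drift that brings it back carries the scenario further out. For one value of the correlation, which is $1-\sqrt2$ in the basic case, this gives the sharp entropy bound of Proposition \ref{key}.

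Several ingredients are borrowed. The companion is F\"ollmer's process \cite{Fo}, simulated as in \cite{Hu}. Couplings of such processes are used to prove Gaussian inequalities in \cite{Le,CFM}. That relative entropy governs the sample size of IS is shown in \cite{CD}. Fitting a translation by a mean is the cross-entropy update \cite{RK}, and adding proposals where the current ones fail is the idea of incremental mixture IS \cite{RB}. To our knowledge, the partially reflected sampler, its entropy bound and the exact cost are new.

\medskip
Section 2 states the problem and collects facts on entropy. Section 3 constructs and analyzes the sampler. Section 4 combines it with a moving confidence level and proves the upper bound. Section 5 proves the lower bound.

\medskip
\noindent\textbf{Notations:} $\bullet$ $\gamma_\theta$ is the density of $\mathcal N(\theta,I_d)$, $\gamma=\gamma_0$, and $\bP$ is the standard normal tail function. Laws on $\R^d$ are identified with their densities.

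\noindent$\bullet$ $H(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$ is the relative entropy.

\noindent$\bullet$ An order $r\in(1,2]$ is fixed, and $r'=r/(r-1)\ge2$. The letter $C$ denotes constants that depend only on $r$.

\section{VaR and CVaR of a black-box loss and some background on entropy}

\subsection{Assumptions and cost of a procedure}

Let $X\sim\mathcal N(0,I_d)$, let $\varphi:\R^d\to\R$ be Borel and let $T(\xi)=\PP(\varphi(X)>\xi)$. Let $p=1-\alpha\le\frac12$. The VaR is $\xi^*=\inf\{\xi:T(\xi)\le p\}$. By \cite{RU}, the CVaR is
$$C^*=V(\xi^*),\qquad V(\xi):=\xi+\tfrac1p\,\E(\varphi(X)-\xi)_+=\xi+\tfrac1p\int_\xi^\infty T.$$
For $F\ge0$ set $I(F)=\int F\gamma$ and, if $0<I(F)<\infty$, $\mu_F=F\gamma/I(F)$. We write $\mu_\xi$ when $F=\1_{\{\varphi>\xi\}}$. The quality of a translation $\theta$ for a law $\mu$ is measured by the R\'enyi divergence
$$D_\theta(\mu):=\frac1{r-1}\log\int\mu^r\gamma_\theta^{1-r}=r'\log\|\mu/\gamma_\theta\|_{L^r(\gamma_\theta)}.$$
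For $r=2$, $e^{D_\theta(\mu_F)}$ is the second moment of the translated estimator of $I(F)$ divided by $I(F)^2$. This is the criterion minimized in \cite{BFP}. Orders $r<2$ allow infinite variance. Given $K\ge2$, we assume:

\begin{itemize}
\item[(A1)] $T$ is continuous, and for every $\xi$ with $T(\xi)\ge p$ there is a $\theta$ with $D_\theta(\mu_\xi)\le\log K$.
\item[(A2)] $\varphi(X)$ is integrable, and some $\theta$ satisfies $D_\theta(\mu_F)\le\log K$ for both $F=\1_{\{\varphi>\xi^*\}}$ and $F=(\varphi-\xi^*)_+$.
\end{itemize}

A \emph{procedure} knows $d,r,K,\alpha$ and an accuracy $\varepsilon\in(0,\frac12]$. It evaluates $\varphi$ at points of its choice, adaptively and with randomization. Its \emph{cost} is the maximal number of evaluations. Its outputs $\hat\xi$ and $\hat C$ are called \emph{$\varepsilon$-accurate} if, respectively,
$$|T(\hat\xi)-p|\le\varepsilon p,\qquad|\hat C-C^*|\le\varepsilon\,(C^*-\xi^*).$$
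The results are expressed through
\begin{equation}\label{N}
k=\log K,\qquad b=\log(K/\varepsilon^{r'}),\qquad \Cost(K,\varepsilon)=\exp\Big[\big(\sqrt b+\sqrt{k/r}\big)^2\Big].
\end{equation}
Logarithmic factors are powers of $L=L_0+\lceil\log(K/(p\varepsilon))\rceil$. The integer $L_0$ depends only on $r$ and is chosen last, so any inequality that holds for all large $L$ may be used freely.

\subsection{Some background on entropy and the F\"ollmer drift}

We use Gibbs' inequality $\int g\,d\mu\le H(\mu|\nu)+\log\int e^g\,d\nu$ and the following elementary facts.

\begin{lem}\label{basic}
Let $\mu,\mu',\nu$ be probability measures.
\begin{enumerate}
\item[(i)] $H(\mu|\gamma_\theta)\le D_\theta(\mu)$. If $\mu'\le A\mu$, then $D_\theta(\mu')\le D_\theta(\mu)+r'\log A$.
\item[(ii)] If $H(\mu|\gamma_\theta)<\infty$, then $\int|x-\theta|^2d\mu\le2d+4H(\mu|\gamma_\theta)$. Moreover, if $m$ is the mean of $\mu$, then $H(\mu|\gamma_{\theta'})=H(\mu|\gamma_m)+\frac12|m-\theta'|^2$ for every $\theta'$.
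\item[(iii)] If $H(\mu|\nu)\le h$, then $\mu\big(\frac{d\mu}{d\nu}\le e^{h+2}\big)\ge\frac1{h+2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Claim (i) follows from Jensen's inequality and the definition. For (ii), apply Gibbs' inequality to $g=|x-\theta|^2/4$, then integrate the affine function $\log(\gamma_m/\gamma_{\theta'})$. For (iii), the bound $x\log x\ge-1$ gives $\int(\log\frac{d\mu}{d\nu})_+d\mu\le h+1$, and Markov's inequality concludes.
\end{proof}

We also need two classical consequences of Girsanov's theorem \cite{Fo,Le}.

\begin{itemize}
\item[(F1)] Let $Q$ have finite entropy with respect to the law $P_\vartheta$ of a Brownian motion on $[0,1]$ with constant drift $\vartheta$. Under $Q$ the canonical process is $\vartheta t+\int_0^tv_s\,ds+\widetilde W_t$, where $v$ is adapted and $\widetilde W$ is a Brownian motion. Moreover $\frac{dQ}{dP_\vartheta}=\exp(\int v\cdot d\widetilde W+\frac12\int|v|^2dt)$ $Q$-a.s., and $H(Q|P_\vartheta)=\frac12\E_Q\int|v|^2dt$.
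\item[(F2)] If $Z_t=\int_0^t\beta_s\,ds+W_t$, where $W$ is a Brownian motion in some filtration and $\beta$ is adapted, then $H(\mathrm{Law}(Z_\tau)\,|\,\mathcal N(0,\tau I_d))\le\frac12\E\int_0^\tau|\beta|^2dt$.
\end{itemize}

\section{Design of an exploration procedure: companion diffusion and reflected noise}

\subsection{The companion and its explorers}

In this section $k_1,b_1\in[1,L^{3/2}]$ are parameters. They will later be slightly larger than $k$ and $b$. Set
\begin{equation}\label{rho}
s=\sqrt{2k_1/r},\quad w=\sqrt{2b_1},\quad h=\tfrac12(s+w)^2,\quad\rho=\frac{(r-1)s}{s+w}\in(0,1),\quad\sigma=\sqrt{1-\rho^2}.
\end{equation}

What has been learned about the tail is stored in a \emph{guide}. This is a pair $(m,f)$, where $m\in\R^d$ and $f:\R^d\to[K^{-3/2},1]$ is a Borel function whose values each cost at most one evaluation of $\varphi$. Let $\kappa$ be the probability density proportional to $f\gamma_m$. We say that the guide \emph{fits} $\theta$ if $D_\theta(\kappa)\le k_1-1$.

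Let $\tau=1-L^{-4}$ and let $(t_i)$ be a regular grid of $[0,\tau]$. Take two $d$-dimensional Brownian motions $B,B'$ and standard Gaussian vectors $\zeta=(\zeta_{i,l})$, $1\le l\le n_0$, all independent. The \emph{companion} $Z$ and the \emph{explorer} $Y$ are
\begin{equation}\label{ZY}
Z_t=\int_0^ta_s\,ds+B_t,\qquad Y_t=\int_0^ta_s\,ds-\rho B_t+\sigma B'_t.
\end{equation}
The drift $a$ vanishes on $[\tau,1]$. On $[t_i,t_{i+1})$ it equals
\begin{equation}\label{drift}
a_t=\frac1{\sqrt{1-t_i}}\,\mathrm{Proj}\Big(\frac{\sum_lf_{i,l}\,\zeta_{i,l}}{\sum_lf_{i,l}}\Big),\qquad f_{i,l}=f\big(m+Z_{t_i}+\sqrt{1-t_i}\,\zeta_{i,l}\big),
\end{equation}
where $\mathrm{Proj}$ is the projection on the centered ball of radius $\sqrt{3k}$. Given $F\ge0$, the explorer produces the scenario $m+Y_1$ with the weight
\begin{equation}\label{G}
G=F(m+Y_1)\,\frac{\gamma(m+Y_1)}{\gamma(Y_1)}\,\exp\Big(-\int_0^1a\cdot dY+\frac12\int_0^1|a|^2dt\Big).
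\end{equation}
Since $a$ is piecewise constant, all of this is simulated exactly. The drift depends only on $(B,\zeta)$, so one companion can serve many explorers. Write $\overline G=\E[G\,|\,B,\zeta]$.

\subsection{The entropy bound}

The construction does not involve $\theta$. The next result therefore holds simultaneously for all the translations that the guide fits.

\begin{prop}[Reflection bound]\label{key}
One can choose at most $(dL)^C$ time steps and $n_0\le(dL)^CK^{3/2}$ so that the following holds. Suppose that $I(F)=1$, and that the guide fits some $\theta$ with $H(\mu_F|\gamma_\theta)\le b_1$. Then $\Pi=G\cdot\PP$ is a probability under which $m+Y_1$ has law $\mu_F$, and
\begin{equation}\label{two}
H(\Pi|\PP)\le h=\big(\sqrt{b_1}+\sqrt{k_1/r}\big)^2,\qquad\E_\Pi\Big[\big(\overline G\,G^{-2\rho^2}\big)^{1/2}\Big]\le1.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the processes under $\Pi$.} We use the filtration generated by $B$ and $B'$, with $\zeta$ known at time $0$. The processes $W=-\rho B+\sigma B'$ and $W^\perp=\sigma B+\rho B'$ are independent Brownian motions, and $B=-\rho W+\sigma W^\perp$. As $a$ is bounded, the exponential in \eqref{G} is the Girsanov density under which $Y$ is a Brownian motion independent of $(W^\perp,\zeta)$. The remaining factor depends on $Y_1$ only. Hence $\Pi$ is a probability, $m+Y_1$ has law $\mu_F$ under $\Pi$, and $(W^\perp,\zeta)$ keeps its law and is independent of $Y$.

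Put $\vartheta=\theta-m$. Under $\Pi$, the law of $Y$ has density $(\mu_F/\gamma_\theta)(m+Y_1)$ with respect to $P_\vartheta$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Pi\otimes dt)$. By (F1), $dY=(\vartheta+v)\,dt+d\widetilde W$ with $\|v\|\le w$. Set
$$e=\vartheta-a,\qquad q=e+v,\qquad\widetilde B=-\rho\widetilde W+\sigma W^\perp.$$
Then $\widetilde B$ is a Brownian motion under $\Pi$, $dW=q\,dt+d\widetilde W$, and $\Pi$-a.s.
\begin{equation}\label{underPi}
dB=-\rho q\,dt+d\widetilde B,\qquad G=\exp\Big(\int q\cdot d\widetilde W+\frac12\int|q|^2dt\Big).
\end{equation}
In particular $H(\Pi|\PP)=\frac12\|q\|^2$. We must show that $\|q\|\le s+w$.

\smallskip
\emph{Step 2: $a$ is close to the F\"ollmer drift of the guide.} For $t<1$ let $U(t,x)=\log\int f(m+x+\sqrt{1-t}\,z)\gamma(z)\,dz$ and $u=\nabla U$. The function $U$ is smooth and solves $\partial_tU+\frac12\Delta U+\frac12|u|^2=0$. Let $\omega$ be the density proportional to $f(m+x+\sqrt{1-t}\,z)\gamma(z)$ and let $\bar z$ be its mean. Then
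$$\sqrt{1-t}\;u=\bar z,\qquad(1-t)\nabla u=\mathrm{Cov}(\omega)-I_d.$$
Since $\omega\le K^{3/2}\gamma$, Lemma \ref{basic}(ii) gives $|\bar z|^2\le3k$ and $\int|z|^2\omega\le2d+6k$. So the operator norm of $\nabla u$ is at most $\Gamma=(2d+6k)L^4$ for $t\le\tau$.

Write $u_t=u(t,Z_t)$ for $t<\tau$ and $u_t=0$ afterwards. Set $\beta=a-u-\rho q$, so that $dZ=(u+\beta)\,dt+d\widetilde B$. Both $\|a\|^2$ and $\|u\|^2$ are at most $3k\log(L^4)$. By Lemma \ref{basic}(ii), the mean of $\kappa$ is within $\sqrt{3k}$ of $m$ and within $\sqrt{2k_1}$ of $\theta$. Therefore
\begin{equation}\label{apriori}
|\vartheta|,\ \|u\|,\ \|e\|,\ \|q\|,\ \|\beta\|\ \le\ CL^{3/4}.
\end{equation}
It\^o's formula gives $du_t=\nabla u\,(\beta\,dt+d\widetilde B)$ on $[0,\tau)$. Thus, for $t\in[t_i,t_{i+1})$,
$$\E_\Pi|u_t-u_{t_i}|^2\le2\Gamma^2(t_{i+1}-t_i)(\|\beta\|^2+d).$$

By induction on $i$, $Z_{t_i}$ is a function of $Y$, $W^\perp$ and the $\zeta_{j,l}$ with $j<i$. So under $\Pi$ the $\zeta_{i,l}$ are still i.i.d.\ standard Gaussian vectors independent of $Z_{t_i}$. Condition on $Z_{t_i}$, and let $\bar f\ge K^{-3/2}$ be the mean of $f_{i,l}$. The average over $l$ of $f_{i,l}(\zeta_{i,l}-\bar z)$ is centered, with second moment at most $\bar f(2d+6k)/n_0$. The average of the $f_{i,l}$ is at least $\bar f/2$, except with probability at most $4/(n_0\bar f)$. The projection does not increase the distance to $\bar z$ and keeps it below $2\sqrt{3k}$. Hence
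$$\E_\Pi|a_{t_i}-u_{t_i}|^2\le CL^4(d+k)K^{3/2}/n_0.$$
With the announced sizes we can therefore ensure that $\|a-u\|\le1/L$.

\smallskip
\emph{Step 3: use of the fit.} Let $\kappa_\tau$ be the law with density $e^{U(\tau,\cdot)-U(0,0)}$ with respect to $\mathcal N(0,\tau I_d)$. The Brownian bridge kernel $x\mapsto\mathcal N(\tau(x-m),\tau(1-\tau)I_d)$ maps $\kappa$ to $\kappa_\tau$ and $\gamma_\theta$ to $\mathcal N(\tau\vartheta,\tau I_d)$. The log-likelihood ratio of these two images is
$$\psi(x)=U(\tau,x)-U(0,0)-\vartheta\cdot x+\tfrac\tau2|\vartheta|^2.$$
By Jensen's inequality a Markov kernel does not increase R\'enyi divergences. So the fit gives $\log\int e^{(r-1)\psi}d\kappa_\tau\le(r-1)(k_1-1)$.

It\^o's formula gives $\E_\Pi U(\tau,Z_\tau)-U(0,0)=\frac12\|u\|^2+\langle u,\beta\rangle$. Set $\bar e=(\vartheta-u)\1_{[0,\tau)}$. Using (F2) for the second bound, we deduce
$$\E_\Pi\psi(Z_\tau)=\tfrac12\|\bar e\|^2-\langle\bar e,\beta\rangle,\qquad H(\mathrm{Law}_\Pi(Z_\tau)\,|\,\kappa_\tau)\le\tfrac12\|\beta\|^2.$$
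Gibbs' inequality for $(r-1)\psi$ now reads
$$\tfrac12\|\bar e\|^2-\langle\bar e,\beta\rangle-\frac{\|\beta\|^2}{2(r-1)}\le k_1-1.$$
We have $\|\beta+\rho q\|\le1/L$ and $\|\bar e-e\|\le1/L+|\vartheta|/L^2\le2/L$. By \eqref{apriori}, replacing $(\bar e,\beta)$ by $(e,-\rho q)$ changes the left side by at most $CL^{-1/4}\le1$. Completing the square, we obtain
$$\|e+\rho q\|^2\le2k_1+r'\rho^2\|q\|^2=rs^2+r'\rho^2\|q\|^2.$$
Since $e+\rho q=(1+\rho)q-v$, the number $x=\|q\|$, if positive, satisfies
$$1+\rho-\frac wx\ \le\ \Big(\frac{rs^2}{x^2}+r'\rho^2\Big)^{1/2}.$$
The left side increases strictly with $x$ and the right side decreases. By the choice of $\rho$, both equal $rs/(s+w)$ at $x=s+w$. Hence $\|q\|\le s+w$, which is the first bound in \eqref{two}.

\smallskip
\emph{Step 4: the companion's share of the weight.} Consider the stochastic exponentials
$$M_1=\exp\Big(\rho\!\int\! q\cdot d\widetilde B-\frac{\rho^2}2\!\int\!|q|^2dt\Big),\qquad M_2=\exp\Big(-\rho\!\int\! q\cdot d(\rho\widetilde W+\sigma W^\perp)-\frac{\rho^2}2\!\int\!|q|^2dt\Big).$$
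Then $\E_\Pi M_2\le1$, and $M_1M_2=G^{-2\rho^2}$ by \eqref{underPi}. Also by \eqref{underPi}, $M_1$ is the Girsanov density that turns $B$ back into a Brownian motion independent of $\zeta$. Stop $q$ when $\int_0^t|q|^2$ reaches $n$, apply Girsanov's theorem and let $n\to\infty$. This gives $\E_\Pi[\overline GM_1]\le\E\,\overline G=1$. The Cauchy--Schwarz inequality yields the second bound in \eqref{two}.
\end{proof}

\noindent\textbf{Remark:} A single translation cannot play the role of the explorer. Take $d=1$, $\kappa=\mathcal N(0,1/k)$ and $k$ large. Then $D_\theta(\kappa)=(\frac12+O(\frac1k))\theta^2+O(\log k)$, so $D_{\pm\theta}(\kappa)\le k$ for some $\theta\sim\sqrt{2k}$. The two laws $\gamma_{\pm(\theta+\sqrt{2b})}$ have entropy $b$ with respect to $\gamma_{\pm\theta}$. For any $m$, one of them has entropy at least $(1-o(1))(\sqrt b+\sqrt k)^2$ with respect to $\gamma_m$. When $b=k$ this is the exponent $4$.

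\subsection{Sharing a companion among many explorers}

A companion costs about $K^{3/2}$ evaluations, so we cannot afford one per scenario. The second bound in \eqref{two} shows that about $e^{k_1}$ companions are enough. For $\delta\in(0,\frac12]$ set
$$M=4(h+2)^2\exp(k_1+4),\qquad n_1=\lceil\exp(h+2)/M\rceil,\qquad n_2=\lceil24(h+2)M/\delta\rceil.$$
The routine $\textsc{Sample}(F)$ simulates $n_2$ independent companions, each with $n_1$ explorers driven by independent copies of $B'$. It returns one of the $n_1n_2$ scenarios, chosen with probability proportional to its weight, or $0$ if all weights vanish. It does not need to know $I(F)$. If each value of $F$ costs one evaluation, its cost is at most
\begin{equation}\label{costS}
\delta^{-1}(dL)^C\big(e^h+K^{3/2}e^{k_1}\big).
\end{equation}

\begin{prop}\label{sample}
Suppose that the guide fits some $\theta$ with $H(\mu_F|\gamma_\theta)\le b_1$. There is an event of probability at least $1-\delta$, conditionally on which the output of $\textsc{Sample}(F)$ has a law $\mu'\le L^2\mu_F$.
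\end{prop}

\begin{proof}
We may assume $I(F)=1$. By \eqref{two}, Lemma \ref{basic}(iii) and Markov's inequality,
$$\Pi(G\le e^{h+2})\ge\frac1{h+2},\qquad\Pi\big(\overline G>4(h+2)^2G^{2\rho^2}\big)\le\frac1{2(h+2)}.$$
As $r\le2$, we have $2\rho^2h=2(r-1)^2k_1/r\le k_1$. Hence $\Pi(G\le n_1M,\ \overline G\le M)\ge\frac1{2(h+2)}$.

Let $S$ be the average of the weights $G_1,\dots,G_{n_1}$ attached to one companion. By symmetry, and then Jensen's inequality conditionally on the companion and the first explorer,
$$\E\min(S,M)\ge\E\frac{SM}{M+S}=\E\frac{G_1M}{M+S}\ge\E_\Pi\frac M{M+G/n_1+\overline G}\ge\frac1{6(h+2)}.$$
The variance of $\min(S,M)$ is at most $M$ times its mean. Let $\overline S$ be the average of all $n_1n_2$ weights. By Chebyshev's inequality, the event $\Omega=\{\overline S\ge\frac1{12(h+2)}\}$ has probability at least $1-\delta$. For every Borel set $A$,
$$\PP(\text{output}\in A,\ \Omega)\le12(h+2)\,\E[G\,\1_A(m+Y_1)]=12(h+2)\,\mu_F(A).$$
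Finally $24(h+2)\le L^2$, because $h\le4L^{3/2}$.
\end{proof}

\section{From exploration to estimation: fitted translations and moving confidence level}

From now on
$$\varepsilon_0=\varepsilon/L^3,\qquad k_1=k+C_0\log L,\qquad b_1=\log(KL/\varepsilon_0^{r'}),$$
where $C_0=C_0(r)$ is fixed in the proof of Lemma \ref{fit}. Both $k_1$ and $b_1$ lie in $[1,L^{3/2}]$.

\subsection{Fitting one translation}

Let $n=(dL)^C$. The routine $\textsc{Fit}(F)$ calls $\textsc{Sample}(F)$ independently $2n$ times, with $\delta=L^{-9}/(4n)$. Let $m'$ be the average of the first $n$ outputs. Let $A$ be the empirical quantile of order $L^{-2}$ of the values of $F\gamma/\gamma_{m'}$ at the other $n$ outputs. If this quantile is $0$, take $A=1$. The routine returns $m'$, a region $R$ and a new guide $(m',f')$:
$$R=\{F\gamma\le A\gamma_{m'}\},\qquad f'=\max\Big(\frac{F\gamma}{A\gamma_{m'}}\1_R,\ K^{-3/2}\Big).$$

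\begin{lem}\label{fit}
Suppose that the current guide fits some $\theta$ with $D_\theta(\mu_F)\le b_1$. With probability at least $1-L^{-9}$:
\begin{enumerate}
\item[(i)] $\mu_F(R)\ge L^{-5}$ and $A\le L^{2r'+2}I(F)\,e^{D_\theta(\mu_F)}$;
\item[(ii)] if $D_\theta(\mu_F)\le\log(KL)$, the new guide fits every $\theta'$ such that $D_{\theta'}(\mu_F)\le\log(KL)$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the $2n$ events of Proposition \ref{sample}. The outputs are then i.i.d.\ with a law $\mu'\le L^2\mu_F$. Let $\bar m$ be its mean. By Lemma \ref{basic}, for every $\theta'$,
\begin{equation}\label{pyth}
H(\mu'|\gamma_{\bar m})+\tfrac12|\bar m-\theta'|^2\le D_{\theta'}(\mu_F)+2r'\log L,
\end{equation}
and the covariance of $\mu'$ has trace at most $2d+8L^{3/2}$. Take $n$ large enough for the following two properties to hold with probability at least $1-L^{-9}/2$. First, $|m'-\bar m|\le1/L$, by Chebyshev's inequality. Second, the empirical distribution function that defines $A$ is uniformly within $L^{-2}/2$ of the true one, by the Dvoretzky--Kiefer--Wolfowitz inequality.

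(i) By \eqref{pyth}, $H(\mu'|\gamma_{m'})\le h':=D_\theta(\mu_F)+2r'\log L+1$, and $h'\le2L^{3/2}$. Combine Lemma \ref{basic}(iii) with the Markov bound $\mu'(\mu_F>x\mu')\le1/x$ to get
$$\mu'\big(\mu_F\le2(h'+2)e^{h'+2}\gamma_{m'}\big)\ge\frac1{2(h'+2)}\ge2L^{-2}.$$
This gives the bound on $A$. Also $\mu'(R)\ge L^{-2}/2$, so $\mu_F(R)\ge L^{-5}$.

(ii) By (i), $\int f'\gamma_{m'}\ge I(F)\mu_F(R)/A\ge L^{-2r'-8}/K$. The density $\kappa'$ of the new guide therefore satisfies
$$\kappa'\le L^5\mu_F+L^{2r'+8}K^{-1/2}\gamma_{m'}.$$
By \eqref{pyth}, $\frac12|m'-\theta'|^2\le k+(2r'+2)\log L$. The $L^r(\gamma_{\theta'})$ norm of $\gamma_{m'}/\gamma_{\theta'}$ is $e^{(r-1)|m'-\theta'|^2/2}$. Minkowski's inequality gives
$$\|\kappa'/\gamma_{\theta'}\|_{L^r(\gamma_{\theta'})}\le L^6K^{1/r'}+L^{4r'+10}K^{r-3/2}\le L^{4r'+11}K^{1/r'},$$
because $r+1/r\le5/2$. So the new guide fits $\theta'$ if we take $C_0=r'(4r'+11)+1$.
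\end{proof}

The quality of the new guide in (ii) does not depend on that of the old one, provided the old one fits. This is why errors do not accumulate from one confidence level to the next.

\subsection{Covering the critical area by translations}

One call to \textsc{Fit} captures a fraction $L^{-5}$ of the mass. We remove that fraction and start again. The routine $\textsc{Cover}(F)$ keeps its guide fixed and sets $F_1=F$. For $i=1,\dots,L^7$, it obtains $m_i,A_i,R_i$ from $\textsc{Fit}(F_i)$ and sets $F_{i+1}=F_i\1_{R_i^c}$. It then draws $N=\lceil L^{2r'+9}e^{b_1}\rceil$ independent points $X_{i,l}$ from each $\gamma_{m_i}$. These define, for every function $g$, the estimator
$$\hat I(g)=\sum_{i=1}^{L^7}\frac1N\sum_{l=1}^N\Big(g\,F_i\1_{R_i}\frac\gamma{\gamma_{m_i}}\Big)(X_{i,l}).$$

\begin{prop}\label{cover}
Let $0\le F\le F_0$, and suppose that the guide fits some $\theta$ with $D_\theta(\mu_{F_0})\le\log(KL)$. For each fixed Borel $g:\R^d\to[0,1]$, with probability at least $1-3L^{-2}$,
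$$|\hat I(g)-I(gF)|\le\varepsilon I(F_0)/16.$$
\end{prop}

\begin{proof}
Write $I_i=I(F_i)$, a non-increasing sequence. Let $i_0$ be the number of rounds $i\ge1$ with $I_i\ge\varepsilon_0I_0$. In such a round $\mu_{F_i}\le(I_0/I_i)\mu_{F_0}$, so
$$e^{D_\theta(\mu_{F_i})}\le KL\,(I_0/I_i)^{r'}\le e^{b_1}.$$
Lemma \ref{fit} thus applies conditionally on the past. With probability at least $1-L^{-2}$, its conclusion holds in all these rounds. Then $I_{i+1}\le(1-L^{-5})I_i$ for $i\le i_0$. Since $e^{-L^2}<\varepsilon_0$, we have $I_{i_0+1}<\varepsilon_0I_0$ in all cases. Moreover, as $r'\ge2$,
$$A_iI_i\le L^{2r'+3}K\,I_0^2\,(I_0/I_i)^{r'-2}\le L^{2r'+2}e^{b_1}\varepsilon_0^2I_0^2,\qquad i\le i_0.$$

Condition on all the calls to \textsc{Fit}. The $i$-th term of $\hat I(g)$ is an unbiased estimator of $I(gF_i\1_{R_i})$, with variance at most $A_iI_i/N$. The first $i_0$ terms have total variance at most $\varepsilon_0^2I_0^2$, so their total error exceeds $L\varepsilon_0I_0$ with probability at most $L^{-2}$. The part of $I(gF)$ that they leave out is $I(gF_{i_0+1})\le\varepsilon_0I_0$. The other terms are non-negative with total mean at most $\varepsilon_0I_0$, so their sum exceeds $L^2\varepsilon_0I_0$ with probability at most $L^{-2}$. We conclude since $(L+L^2)\varepsilon_0\le\varepsilon/16$.
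\end{proof}

\subsection{Raising the confidence level: the complete procedure}

Let $J=\lfloor\log_2(1/p)\rfloor$ and $p_j=p^{j/J}$, so that $2\le p_j/p_{j+1}\le4$. The confidence level moves along $\alpha_j=1-p_j$.

\begin{quote}
\textbf{Initialization.} Set $\xi_0=-\infty$ and take the guide $m=0$, $f\equiv1$.

\textbf{Phase I (VaR).} For $j=0,\dots,J$:
\begin{enumerate}
\item run $\textsc{Cover}(\1_{\{\varphi>\xi_j\}})$;
\item if $j<J$, set $\xi_{j+1}=\inf\{\xi:\hat I(\1_{\{\varphi>\xi\}})\le(1-\varepsilon/2)p_{j+1}\}$;
\item replace the guide by the one returned by the first call to \textsc{Fit} in step 1.
\end{enumerate}
Return $\hat\xi=\xi_J$.

\textbf{Phase II (CVaR).} Run $\textsc{Cover}((\varphi-\hat\xi)_+)$ and return $\hat C=\hat\xi+\hat I(1)/p$.
\end{quote}
If step 2 gives $-\infty$, the procedure stops with arbitrary outputs.

\begin{thm}[Upper bound]\label{upper}
Assume (A1), and run the procedure with $\varepsilon/3$ in place of $\varepsilon$. With probability at least $0.99$, $\hat\xi$ is $\varepsilon$-accurate, and so is $\hat C$ if (A2) holds as well. The cost is at most
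$$(dL)^C\,\Cost(KL^C,\varepsilon).$$
The same bound holds for the number of random draws and elementary real operations.
\end{thm}

\begin{proof}
We analyze the run with parameter $\varepsilon$ and obtain accuracy $3\varepsilon$. We claim that, outside the failure events of Lemma \ref{fit} and Proposition \ref{cover}, at the beginning of stage $j$:
\begin{itemize}
\item[(a)] $(1-\varepsilon)p_j\le T(\xi_j)\le p_j$;
\item[(b)] the guide fits some $\theta$ with $D_\theta(\mu_{\xi_j})\le\log(KL)$.
\end{itemize}
For $j=0$ this holds with $\theta=0$. Assume it for some $j<J$, so that $p_{j+1}\le T(\xi_j)\le4p_{j+1}$.

Choose $\xi^-<\xi^+$ with $T(\xi^-)=p_{j+1}$ and $T(\xi^+)=(1-\varepsilon)p_{j+1}$. By Proposition \ref{cover} with $F=F_0$, the estimates $\hat I(\1_{\{\varphi>\xi^\pm\}})$ are within $\varepsilon p_{j+1}/4$ of $T(\xi^\pm)$. By monotonicity $\xi^-\le\xi_{j+1}\le\xi^+$, which is (a) at stage $j+1$.

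Since $T(\xi_j)\ge p$, (A1) provides $\theta_j$ with $D_{\theta_j}(\mu_{\xi_j})\le k$. By Lemma \ref{fit}(ii), the new guide fits $\theta_j$. As $\mu_{\xi_{j+1}}\le8\mu_{\xi_j}$, we have $D_{\theta_j}(\mu_{\xi_{j+1}})\le k+r'\log8\le\log(KL)$. This is (b) at stage $j+1$.

For $j=J$ we get $(1-\varepsilon)p\le T(\hat\xi)\le p$. So $\hat\xi$ is $\varepsilon$-accurate and $\hat\xi\ge\xi^*$. Let $\theta^*$ be given by (A2). As $\mu_{\hat\xi}\le2\mu_{\xi^*}$, Lemma \ref{fit}(ii) shows that the last guide of Phase I fits $\theta^*$. Proposition \ref{cover} with $F_0=(\varphi-\xi^*)_+$ then gives $|\hat C-V(\hat\xi)|\le\varepsilon(C^*-\xi^*)/16$. Furthermore
$$0\le V(\hat\xi)-C^*=\int_{\xi^*}^{\hat\xi}\Big(1-\frac Tp\Big)\le\varepsilon(\hat\xi-\xi^*),\qquad C^*-\xi^*=\frac1p\int_{\xi^*}^\infty T\ge(1-\varepsilon)(\hat\xi-\xi^*).$$
Hence $|\hat C-C^*|\le3\varepsilon(C^*-\xi^*)$.

There are at most $2L$ calls to \textsc{Cover}, each used for at most two functions $g$ and one new guide. The total failure probability is at most $14/L\le0.01$. There are $(dL)^C$ calls to \textsc{Sample}, each with the cost \eqref{costS}, and the sampling at the end of each \textsc{Cover} costs at most $L^Ce^{b_1}\le L^Ce^h$. Each value of an $F_i$ or of a guide needs one evaluation of $\varphi$ and $(dL)^C$ operations, and each explorer needs $(dL)^C$ operations. Finally, $h\ge(1+r^{-1/2})^2k\ge\frac52k$, so $K^{3/2}e^{k_1}\le L^{C_0}e^h$, while $e^h\le\Cost(KL^C,\varepsilon)$.
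\end{proof}

\section{Optimality of the procedure}

The portfolios that force this cost are simple: a linear position plus one digital option on an unknown basket. Let $\ell=\log(1/p)$.

\begin{thm}[Lower bound]\label{lower}
There are $C_1,\varepsilon_1>0$, depending only on $r$, with the following property. Set
$$K_-=KL^{-C_1}\exp(-C_1b^2/\ell),$$
and suppose that $\varepsilon\le\varepsilon_1$, $\log K_-\ge1$ and $d\ge C_1b^3$. Suppose that a procedure returns an $\varepsilon$-accurate VaR with probability at least $2/3$ for every loss satisfying (A1) and (A2). Then its cost is at least $\Cost(K_-,\varepsilon)/70$. The same holds for the CVaR.
\end{thm}

\begin{proof}
\emph{Step 1: the losses.} In this proof, set
$$k_0=\log K_-,\qquad s=\sqrt{2k_0/r},\qquad y=s+\sqrt{2\log(K_-/\varepsilon^{r'})}.$$
Then $e^{y^2/2}=\Cost(K_-,\varepsilon)$ and $1\le y^2\le8b$. Define $t$ by $\bP(t)=p$. The assumption $k_0\ge1$ forces $1\le b\le\ell/C_1$. So, when $C_1$ is large, $t^2\ge\ell$ is large and $y/t$ is small.

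Write $x=(x_0,x')\in\R\times\R^n$ with $n=d-1\ge y^6$. For a unit vector $u\in\R^n$, let
$$O_u=\{x':\ x'\cdot u>y,\ |x'|\le\sqrt n+3y\}.$$
By Gaussian concentration of $|x'|$, its Gaussian measure $c$ satisfies
$$\frac{e^{-y^2/2}}{Cy}\le\bP(y)-e^{-9y^2/2}\le c\le e^{-y^2/2}\le\varepsilon.$$
We compare the losses
$$\varphi_0(x)=x_0,\qquad\varphi_u(x)=x_0+\Delta\,\1_{O_u}(x').$$
The tail function of $\varphi_u$ is $T_u=(1-c+\eta)\bP$, where
\begin{equation}\label{eta}
\eta(\xi):=c\,\frac{\bP(\xi-\Delta)}{\bP(\xi)}\ \ge\ c\,e^{\xi\Delta-\Delta^2/2}.
\end{equation}
The function $\eta$ is increasing because $\bP$ is log-concave. Let $\Lambda\ge10$ be an absolute constant, fixed in Step 3, and let $\varepsilon_1=1/(2\Lambda)$. Choose $\Delta>0$ such that $\eta(t)=\Lambda\varepsilon$. By \eqref{eta}, this is possible with $\Delta\le Cy^2/t\le t/2$. In particular $\Delta^2\le Cb^2/\ell$.

The VaR $\xi_u^*$ of $\varphi_u$ is at least $t$. Since $c\,\bP(\xi^*_u-\Delta)\le\Lambda\varepsilon p$, we have $\bP(\xi_u^*)\ge p/2$. Therefore $\xi_u^*\le t+1$, and $\eta\le2\Lambda\varepsilon$ on $(-\infty,\xi_u^*]$.

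\smallskip
\emph{Step 2: the assumptions hold.} For $\xi\le1$, take $\theta=0$, which gives $D_0(\mu_\xi)\le-\log\bP(1)\le2\le k$. For $1\le\xi\le\xi_u^*$, take $\theta=(\xi,su)$. As $T_u\ge\bP$,
$$e^{(r-1)D_\theta(\mu_\xi)}\le\bP(\xi)^{-r}\int_{\{\varphi_u>\xi\}}e^{(r-1)(|\theta|^2/2-\theta\cdot x)}\gamma(x)\,dx.$$
We use $e^{-\xi^2/2}\le Ct\,\bP(\xi)$. The part where $x'\notin O_u$ has $x_0>\xi$, and contributes at most
$$(Ct)^{r-1}e^{r(r-1)s^2/2}=(CtK_-)^{r-1}.$$
The part where $x'\in O_u$ has $x_0>\xi-\Delta$ and $x'\cdot u>y$. It contributes at most
$$\eta(\xi)\big(Ct\,e^{\xi\Delta-sy+s^2/2}\big)^{r-1}\le\eta(\xi)^r\big(Cty\,e^{\Delta^2/2+(y-s)^2/2}\big)^{r-1}\le\big(Cty\,e^{\Delta^2/2}K_-\big)^{r-1}.$$
Here we used \eqref{eta} and the lower bound on $c$, then $\eta\le2\Lambda\varepsilon$ and $e^{(y-s)^2/2}=K_-/\varepsilon^{r'}$. Thus $D_\theta(\mu_\xi)\le k_0+C\log L+Cb^2/\ell$, which is at most $k$ for $C_1$ large.

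For (A2), take $\xi=\xi_u^*$ and the same $\theta$. The integrand gains the factor $(\varphi_u-\xi)^r$. This costs only a constant, since the overshoot of $x_0$ above a non-negative threshold has bounded moments. The normalization is $\E(\varphi_u(X)-\xi)_+\ge\bP(\xi)/(Ct)$. So the same bound holds with a larger $C$. The loss $\varphi_0$ is handled by the first contribution alone.

\smallskip
\emph{Step 3: no answer is accurate for both $\varphi_0$ and $\varphi_u$.} On $[t,\infty)$ we have $T_u\ge(1+(\Lambda-1)\varepsilon)\bP$. An accurate $\hat\xi$ for $\varphi_u$ therefore exceeds $t$. If it were also accurate for $\varphi_0$, we would get $T_u(\hat\xi)\ge(1+(\Lambda-1)\varepsilon)(1-\varepsilon)p>(1+\varepsilon)p$, a contradiction.

The two CVaRs are $C_0^*=t+\frac1p\int_t^\infty\bP$ and $C_u^*=t+\frac1p\int_t^\infty\min(T_u,p)$. Define $t'$ by $\bP(t')=p/2$. Both $\int_t^\infty\bP$ and $\int_{t'}^\infty\bP$ are of order $p/t$. So, for $\Lambda$ large enough,
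$$C_u^*-C_0^*\ge\frac{(\Lambda-1)\varepsilon}p\int_{t'}^\infty\bP\ \ge\ 5\varepsilon\,(C_0^*-t).$$
The two tolerances add up to at most $2\varepsilon(C_0^*-t)+\varepsilon(C_u^*-C_0^*)$, which is less than $C_u^*-C_0^*$.

\smallskip
\emph{Step 4: the option is hard to find.} Let $u$ be uniform on the sphere. The cap bound $\PP(u_1>\delta)\le e^{-n\delta^2/2}$ \cite[Lemma 2.2]{Ba} gives, for every fixed $x'$,
$$\PP(x'\in O_u)\le\exp\Big(-\frac{y^2}{2(1+3y/\sqrt n)^2}\Big)\le e^{3-y^2/2}.$$
Run a procedure of cost $N$ on $\varphi_0$ and on $\varphi_u$ with the same internal randomness. The first run does not depend on $u$. The two runs coincide unless a query of the first falls in $\R\times O_u$, which has probability at most $Ne^{3-y^2/2}$. By Step 3 they must differ with probability at least $1/3$. Hence $N\ge e^{y^2/2}/70$.
\end{proof}

Let $N^*$ be the least cost at which an $\varepsilon$-accurate VaR can be obtained with probability $2/3$ for all losses satisfying (A1) and (A2). The next statement holds equally for the CVaR and for the pair.

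\begin{cor}[Exact cost]\label{exact}
Let the parameters vary with $\varepsilon\le\varepsilon_1$, $d\ge C_1b^3$, $\log(dL)=o(k)$ and $b^2=o(k\ell)$. Then
$$\log N^*=(1+o(1))\Big(\sqrt{\log(K/\varepsilon^{r'})}+\sqrt{\tfrac1r\log K}\Big)^2.$$
For fixed $\varepsilon$ the last condition means $K=p^{-o(1)}$, and then $N^*=K^{(1+r^{-1/2})^2+o(1)}$. For the variance criterion $r=2$, this is $N^*=K^{3/2+\sqrt2+o(1)}$.
\end{cor}

\begin{proof}
By \eqref{N}, $\log\Cost$ is increasing and homogeneous of degree one in $(k,b)$, and $k\le b$. Replacing $K$ by $KL^C$ or by $K_-$ changes $k$ and $b$ by $o(k)$. Apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

\noindent\textbf{Remarks:} $\bullet$ In the setting of Theorem \ref{lower}, if $\varepsilon$ is fixed and $k\le\sqrt\ell$, the two theorems determine $N^*$ up to a factor polynomial in $d$ and $\log(1/p)$.

\smallskip
\noindent$\bullet$ The intermediate levels in (A1) cannot be dropped. In the example above, take $d\ge C\ell^3$, choose $y$ so that $c=2p$, and take $\Delta$ very large. At level $\alpha$ the translation $(0,yu)$ has $e^{D_\theta(\mu_{\xi^*})}\le C\sqrt\ell$. Yet Step 4 shows that computing the VaR needs at least $1/(Cp\sqrt\ell)$ evaluations, which is almost the cost of plain Monte Carlo.

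\section{Concluding remarks}

We have determined what it costs not to know the optimal translation in the setting of \cite{BFP} with Gaussian risk factors. If a good translation exists at each confidence level, a moving level reduces the effect of rarity to logarithmic factors for every loss. The remaining price is a power of the optimal second moment, with exponent $3/2+\sqrt2$. The procedure pays it while searching for hidden parts of the tail. Once these are found, its estimator needs only $L^CK/\varepsilon^{r'}$ evaluations.

The result has limits. The bound $K$ is an input of the procedure. The powers of $d$ and $L$ are large and have not been optimized, and we report no numerical experiments. The lower bound requires $d\ge C_1b^3$, and it no longer matches the upper bound when $K$ is a fixed power of $1/p$. The exact cost in that regime, for orders $r>2$, and for Esscher transforms of non-Gaussian factors is not settled here.

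\end{document}
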